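# A Critical Radius for Margin Maximization in Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the radius of a $\phi$-divergence ball does when distributionally robust learning (DRL) is run with the logistic loss on separable data, where the robust loss has no minimizer. Stochastic gradient descent with the multi-level estimator of Ghosh and Squillante converges to the maximum-margin direction for every radius. Its speed, however, changes abruptly at a critical radius, namely the divergence of the support vector machine's dual solution from the uniform distribution. Below this radius, outside an explicit exceptional class of data, constant steps leave a margin gap asymptotic to $c/\log t$, and we identify $c>0$ through an information projection. Above it the gap is $O(1/\log^2t)$, and if the support vectors span the data, the direction converges almost surely at rate $O(1/t)$ despite the gradient noise. Fixed mini-batches can lose this acceleration however their radius is inflated.

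## 1 Introduction

Distributionally robust learning (DRL) trains a model against the worst reweighting of its data within a ball of radius $\rho$. Ghosh and Squillante (2020) solve this problem by stochastic gradient descent (SGD) with an unbiased gradient estimator, and they offer DRL as a replacement for a cross-validated ridge penalty. Their experiments use the unpenalized logistic loss, and three of their fourteen datasets have more features than samples. Such data are typically separable. The robust loss then has no minimizer, and the classifier is determined by the path of the algorithm. We ask what the radius does to that path. We find that it leaves the limiting direction unchanged and produces a sharp transition in the speed.

The setting is as follows. Given features $x_n\in\mathbb R^d$ and labels $y_n=\pm1$ for $n\in[N]$, put $a_n:=y_nx_n$, scaled so that $\|a_n\|\le1$. Let $\ell(m):=\log(1+e^{-m})$ and $l_n(\theta):=\ell(\langle a_n,\theta\rangle)$. For a subset $\mathcal P$ of the probability simplex $\Delta_N$, the robust loss is
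$$R(\theta):=\max_{P\in\mathcal P}\sum_np_nl_n(\theta).\tag{1}$$
The main case is the ball around the uniform distribution $U_N$,
$$\mathcal P_\rho:=\Big\{P\in\Delta_N:\ D_\phi(P,U_N):=\tfrac1N\sum_n\phi(Np_n)\le\rho\Big\}.$$
Here $\phi\ge0$ is continuous and strictly convex on $[0,\infty)$, with $\phi(1)=0$. Examples are $\chi^2$, with $\phi(s)=(s-1)^2$, and Kullback–Leibler (KL), with $\phi(s)=s\log s-s+1$. Radius zero gives empirical risk minimization (ERM).

We assume that the maximum margin $\mu:=\max_{\|u\|\le1}\min_n\langle a_n,u\rangle$ is positive, and denote its maximizer by $\bar u$. Write $a(Q):=\sum_nq_na_n$. The normalized dual solutions of the hard-margin support vector machine (SVM) form the nonempty set $\mathcal Q:=\{Q\in\Delta_N:a(Q)=\mu\bar u\}$. Define
$$\rho^*:=\min_{Q\in\mathcal Q}D_\phi(Q,U_N),\qquad \operatorname{gap}(\theta):=\mu-\min_n\frac{\langle a_n,\theta\rangle}{\|\theta\|}\ \le\ \Big\|\frac{\theta}{\|\theta\|}-\bar u\Big\|.$$

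For ERM, Soudry et al. (2018) show that gradient descent approaches $\bar u$ at a logarithmic rate. For generic data they also express the limiting offset through the dual solution. Nacson et al. (2019) treat SGD, and Wu et al. (2023) treat gradient descent with any constant step. Ji and Telgarsky (2021) obtain the tight rate $\log N/\log t$ for the exponential loss. Faster rates are known when the iteration is changed, through exponentially growing steps (Ji and Telgarsky, 2021) or normalization with momentum (Ji et al., 2021). Charles et al. (2019) accelerate margin growth by perturbing the features adversarially.

The closest work concerns reweighting, and its conclusions are largely negative. For fixed weights, Xu et al. (2021) prove an upper bound of order $1/\log t$ whose numerator contains the KL divergence of the dual solution from the weights. They conclude that weighting affects the constant but not the rate. Zhai et al. (2023) allow varying weights, including those of DRL, and show that the limit agrees with that of ERM. Their convergence guarantees assume that the weights tend to positive limits, which can fail for (1); see Proposition 5.

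We show that robust reweighting does change the rate. Let $\Gamma_t$ be the sum of the first $t$ step sizes. Under the conditions of Theorems 2–4, the margin gap behaves almost surely as follows.

| Radius | General separable data | Support vectors span the data |
|---|---|---|
| $\rho<\rho^*$ | $(\mu\kappa+o(1))/\log\Gamma_t$ | $(\mu\kappa+o(1))/\log\Gamma_t$ |
| $\rho=\rho^*$ | $O(1/\log^2\Gamma_t)$ | $O(\Gamma_t^{-\beta})$ for some $\beta>0$ |
| $\rho>\rho^*$ | $O(1/\log^2\Gamma_t)$ | $O(1/t)$ |

We compute $\kappa$ and determine exactly when it is positive. The analysis requires neither smoothness of $R$, nor small steps, nor data in general position. It also permits the negative sample weights that multi-level estimators produce. Theorem 6 then gives an exponential separation between the unbiased estimator and fixed mini-batches. All proofs are in the appendix.

## 2 DRL Algorithm

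We study the iteration
$$\theta_{t+1}=\theta_t-\gamma_tG_t,\qquad G_t=\sum_nW_{t,n}\nabla l_n(\theta_t),\tag{2}$$
from an arbitrary fixed $\theta_0$. The component of $\theta_0$ orthogonal to $V:=\operatorname{span}\{a_n\}$ never changes and affects no loss. We discard it and work in $V$ throughout. Let $\mathcal F_t$ be the history before $W_t$ is drawn.

**Assumption 1.**

1. The set $\mathcal P\subseteq\Delta_N$ is nonempty, compact, convex and invariant under permutations of the coordinates.
2. There is a constant $B$ with $\|W_t\|_1\le B$, and $P_t:=\mathbb E[W_t\mid\mathcal F_t]$ is a maximizer in (1) at $\theta_t$.
3. The steps $\gamma_t>0$ are deterministic and bounded, and $\Gamma_t:=\sum_{k<t}\gamma_k\to\infty$.

Three of the methods compared by Ghosh and Squillante (2020) have this form. For $\mathcal M\subseteq[N]$ of size $M$, let $\mathcal P_{\mathcal M}$ consist of the distributions on $\mathcal M$ within divergence $\rho_M$ of the uniform one. The radii $\rho_M\ge0$ are arbitrary, except that $\rho_N=\rho$. Let $\hat P_{\mathcal M}$ maximize the current weighted loss over $\mathcal P_{\mathcal M}$, with ties broken by a fixed measurable rule.

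The *full-gradient* method (Namkoong and Duchi, 2017) takes $W_t=\hat P_{[N]}$. The *fixed-batch* method takes $W_t=\hat P_{\mathcal M}$ for a uniformly random subset of size $M$. The *multi-level* method builds on Giles (2008) and Blanchet and Glynn (2015), and is stated for $N$ a power of two. It draws a level $k\in\{1,\dots,\log_2N\}$ with probability $\omega_k>0$, a uniform subset $\mathcal M$ of size $2^k$ with random halves $\mathcal M_l,\mathcal M_r$, and a uniform index $I$. With $e_I$ the corresponding unit vector, it sets
$$W_t=e_I+\omega_k^{-1}\Big(\hat P_{\mathcal M}-\tfrac12\hat P_{\mathcal M_l}-\tfrac12\hat P_{\mathcal M_r}\Big).$$
If $\omega_k$ is geometric with ratio below $1/2$, the expected batch size is bounded independently of $N$.

**Proposition 1.** *The full-gradient and multi-level methods satisfy parts 1 and 2 of Assumption 1 with $\mathcal P=\mathcal P_\rho$. The fixed-batch method satisfies them with the Minkowski average*
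$$\bar{\mathcal P}_M:=\binom NM^{-1}\sum_{|\mathcal M|=M}\mathcal P_{\mathcal M},$$
*every member of which has $\max_np_n\le M/N$.*

The second statement is the surrogate-objective view of mini-batching used by Levy et al. (2020). We use none of the bias or variance bounds of Ghosh and Squillante (2020), and our constants may depend on $N$.

## 3 Theoretical Analysis

We begin with an asymptotic formula for any set $\mathcal P$ allowed by Assumption 1. Let $(Q^\circ,P^\circ)$ attain
$$H:=\min_{Q\in\mathcal Q,\;P\in\mathcal P}\operatorname{KL}(Q\|P),$$
and set
$$\kappa:=\log\max_{n:\,q_n^\circ>0}\frac{q_n^\circ}{p_n^\circ}-H.\tag{3}$$
Since $U_N\in\mathcal P$, we have $H\le\log N$. The constant $\kappa$ is the maximum of the log-likelihood ratio minus its mean under $Q^\circ$, so $\kappa\ge0$. The KL divergence arises from the exponential tail of the loss, whatever divergence defines $\mathcal P$.

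**Theorem 2.** *Under Assumption 1, $\kappa$ does not depend on the choice of $(Q^\circ,P^\circ)$. Almost surely, $\theta_t/\|\theta_t\|\to\bar u$ and*
$$\operatorname{gap}(\theta_t)=\frac{\mu\kappa+o(1)}{\log\Gamma_t}.$$
*Moreover, $R(\theta_t)\sim1/(\mu^2\Gamma_t)$ and $\mu\|\theta_t\|=\log(\mu^2\Gamma_t)-H+o(1)$. Whenever $p_n^\circ>0$, we also have $l_n(\theta_t)/R(\theta_t)\to q_n^\circ/p_n^\circ$.*

To first order, then, DRL behaves like fixed importance weighting by the member of $\mathcal P$ closest to the SVM dual solutions.

We next determine when the leading term vanishes. Let $S:=\{n:\langle a_n,\bar u\rangle=\mu\}$. Let $S_0\subseteq S$ be the union of the supports of the members of $\mathcal Q$; it indexes the *support vectors*. Call the data *balanced* if the uniform distribution on $S_0$ belongs to $\mathcal Q$, as happens when there is only one support vector. Write $\kappa(\rho)$ for (3) with $\mathcal P=\mathcal P_\rho$.

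**Theorem 3.** *For balanced data, $\kappa(\rho)=0$ for every $\rho\ge0$. For all other data, $\kappa(\rho)>0$ if and only if $\rho<\rho^*$.*

To find the rate from $\rho^*$ onward, write $\theta_t=s_t\bar u+v_t$ with $v_t\perp\bar u$, and define the cone
$$K:=\{v\in V:\ v\perp\bar u,\ \langle a_n,v\rangle\ge0\text{ for all }n\in S\}.$$

**Theorem 4.** *Let Assumption 1 hold with $\mathcal P=\mathcal P_\rho$. The following statements hold almost surely.*

*(i) If $\rho\ge\rho^*$, then $v_t$ converges to some $v_\infty\in K$, and $\operatorname{dist}(v_t,K)=O(\Gamma_t^{-\beta})$ for some $\beta>0$. Furthermore,*
$$\operatorname{gap}(\theta_t)=\frac{\mu^3\|v_\infty\|^2/2+o(1)}{\log^2\Gamma_t}.$$

*(ii) If $\rho>\rho^*$ and $\gamma_t=\gamma(t_0+t)^{-\alpha}$ with $\gamma,t_0>0$ and $\alpha\in[0,1]$, then*
$$\operatorname{dist}(v_t,K)=O(\gamma_t\log t/\Gamma_t).$$

*(iii) If the support vectors span $V$, then $K=\{0\}$. In that case $\big\|\theta_t/\|\theta_t\|-\bar u\big\|$ is $O(\Gamma_t^{-\beta})$ in case (i) and $O(1/t)$ in case (ii).*

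Ghosh and Squillante (2020) use $\gamma_t=5000/(5000+t)$. With these steps, on unbalanced data spanned by the support vectors, crossing $\rho^*$ takes the margin gap from order $1/\log\log t$ to $O(1/t)$.

The rate $1/t$ is faster than the usual Monte Carlo rate because of a kink. For $\rho>\rho^*$, the robust loss grows linearly as $v$ leaves $K$. The restoring drift therefore stays comparable to the noise, however close $v_t$ comes to $K$.

When every sample is a support vector, this kink lies on
$$\Theta_\varnothing:=\{\theta\in V:l_1(\theta)=\dots=l_N(\theta)\}.$$
Ghosh and Squillante (2020) exclude a neighborhood of this set in order to differentiate $R$. Theorem 4 shows that, for $\rho>\rho^*$, the iterates eventually stay in every such neighborhood. The next result shows that they keep oscillating there, so that (ii) is tight up to its factor $\log t$.

**Proposition 5.** *In Theorem 4(ii), suppose that the $a_n$ are linearly independent and $S_0=[N]$. Then $\Theta_\varnothing=\mathbb R\bar u$. Almost surely, either $v_t=0$ for all large $t$, or $P_t$ has no limit and $\limsup_t\|v_t\|\Gamma_t/\gamma_t>0$.*

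## 4 Examples

We now apply the theory to two issues studied experimentally by Ghosh and Squillante (2020): the effect of gradient bias and the choice of radius. Our comparisons are analytic.

### 4.1 Algorithmic Performance

By Proposition 1 and Theorem 2, mini-batch bias cannot change the limiting direction on separable data. It can still decide whether that direction is approached quickly.

**Theorem 6.** *Let the $a_n$ be linearly independent, and let their dual solution $Q^*$ have full support. Suppose that $D_\phi(Q^*,U_N)<\rho$ and $M<N\max_nq_n^*$. With steps as in Theorem 4(ii), the multi-level method has $\operatorname{gap}(\theta_t)=O(1/t)$ almost surely. For every radius $\rho_M$, the fixed-batch method has*
$$\operatorname{gap}(\theta_t)\sim\frac{\mu\kappa_M}{\log\Gamma_t}\quad\text{almost surely, with }\kappa_M>0.$$
*For $\chi^2$, such data exist whenever $M<\min\{N,\,1+\sqrt{\rho(N-1)}\}$. They can be chosen with $Nq_1^*$ anywhere strictly between these two numbers, and with $\kappa_M\ge(1-q_1^*)\log(Nq_1^*/M)$.*

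On these data, with constant steps, an unbiased estimator of bounded expected batch size keeps the gap below $\epsilon$ after $O(1/\epsilon)$ iterations. Fixed batches as large as order $\sqrt{\rho N}$ need $e^{\Omega(1/\epsilon)}$ iterations.

### 4.2 Choice of Radius

The critical radius is small for high-dimensional data. When support vectors are rare, a fixed $\chi^2$ radius stays below it, but still has an effect that can be computed.

**Proposition 7.** *(i) If the Gram matrix $(\langle x_m,x_n\rangle)$ is nonsingular with condition number $\sigma$, then for every labeling, and for both $\chi^2$ and KL,*
$$\rho^*\le\frac{(\sigma-1)^2}{4\sigma}.$$
*(ii) Suppose that the dual solution is unique, and let $N\to\infty$ by adding samples with $\langle a_n,\bar u\rangle>\mu$. Then $\kappa(0)$ is unchanged, and for $\chi^2$ and every fixed $\rho>0$ we have $\kappa(\rho)\to\kappa(0)/2$.*

In the limit (ii), with constant steps, DRL has the same leading-order gap after $t$ iterations as ERM has after $t^2$.

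For (i), take independent standard Gaussian features with $N/d\to\nu<1$. The extreme eigenvalues of the Gram matrix, divided by $d$, tend to $(1\pm\sqrt\nu)^2$ (Bai and Yin, 1993). The bound therefore tends to $4\nu/(1-\nu)^2$. The guideline $\rho\approx\sqrt{d/N}$ quoted by Ghosh and Squillante (2020), taken with constant one, exceeds this limit for all $\nu\le1/4$.

If the labels are fixed and $d/(N\log N)\to\infty$, then also $S_0=[N]$ with probability tending to one (Hsu et al., 2021). Balance would then require the rows of $(\langle a_m,a_n\rangle)$ to have equal sums, which is a null event. In this regime, with high probability, every fixed positive radius gives the rate $O(1/t)$, while radius zero gives a gap of order $1/\log\Gamma_t$.

A radius $\rho\ge\rho^*$ also cancels the effect of a ridge penalty on the classifier. Jensen's inequality with a dual solution in $\mathcal P_\rho$ gives $R(s\bar u+v)\ge\ell(\mu s)$ for $v\perp\bar u$, with equality when $v=0$ and $s\ge0$. Hence $R+\lambda\|\theta\|^2$ is minimized at a positive multiple of $\bar u$ for every $\lambda>0$. This static fact is the counterpart of the familiar agreement between soft- and hard-margin SVMs when the dual constraints are slack (Bennett and Bredensteiner, 2000; see also Gotoh and Uryasev, 2017).

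### 4.3 Summary

On separable data, the radius governs how quickly DRL reaches the hard-margin classifier. The logarithmic term in the margin gap is given by a KL projection between the SVM dual solutions and the ball. For unbalanced data it disappears exactly when the two sets meet, and mini-batch bias can keep them apart. These results are asymptotic, with data-dependent constants, and they concern linear models and training margins. They do not compare test errors.

## Appendix A: Algorithm and Analysis

Below, $c$ and $C$ are positive deterministic constants that may change between arguments. The symbols $O$ and $o$, and the phrase "for large $t$", refer to the sample path. We repeatedly use the fact that a martingale with square-integrable increments converges almost surely on the event that its conditional variances are summable.

### A.1 Proof of Proposition 1

The full-gradient case is immediate. For the multi-level method, let $\bar P_k$ be the mean of $\hat P_{\mathcal M}$ over subsets of size $2^k$, so that $\bar P_0=U_N$. Each half of a uniform subset is uniform. The conditional mean of $W_t$ is therefore
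$$\bar P_0+\sum_k(\bar P_k-\bar P_{k-1})=\hat P_{[N]},$$
and $\|W_t\|_1\le1+2/\min_k\omega_k$.

For fixed batches, $\bar{\mathcal P}_M$ is compact, convex and permutation invariant. An average of maximizers of a linear function maximizes it over the Minkowski average. Finally, each index belongs to a fraction $M/N$ of the subsets. ∎

### A.2 Proof of Theorem 2

Define
$$F(\theta):=\log\max_{P\in\mathcal P}\sum_np_ne^{-\langle a_n,\theta\rangle},\qquad f(\theta):=F(\theta)+\mu\langle\bar u,\theta\rangle,\qquad E_n(\theta):=e^{-\langle a_n,\theta\rangle-F(\theta)}.$$
We will show that (2) minimizes $f$. The following lemma describes all minimizing sequences. Its use of Jensen's inequality is the standard optimality argument for information projections (Csiszár and Tusnády, 1984; Grünwald et al., 2024).

**Lemma 8.** *The function $f$ is 2-Lipschitz, is nonincreasing in the direction $\bar u$, and has infimum $-H$. Suppose that $f(\theta^j)\to-H$. Then every limit point $E$ of $E(\theta^j)$ satisfies*
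$$\max_{P\in\mathcal P}\langle P,E\rangle=1,\qquad\sum_nq_n\log E_n=H\quad\text{for all }Q\in\mathcal Q,\tag{4}$$
$$p_n^\circ E_n=q_n^\circ\quad\text{for all }n,\qquad\max_nE_n=e^{H+\kappa}.\tag{5}$$
*Moreover, $\mu\langle\bar u,\theta^j\rangle-\min_n\langle a_n,\theta^j\rangle\to\kappa$. In particular, $\kappa$ does not depend on the minimizing pair.*

*Proof.* The Gibbs variational formula gives
$$F(\theta)=\max_{Q\in\Delta_N}\{-\langle a(Q),\theta\rangle-J(Q)\},\qquad J(Q):=\min_{P\in\mathcal P}\operatorname{KL}(Q\|P).\tag{6}$$
Thus $f$ is a maximum of affine functions with slopes $\mu\bar u-a(Q)$. These slopes have norm at most 2 and nonpositive inner product with $\bar u$. The function $J$ is finite, convex and lower semicontinuous on the compact simplex, so the minimax theorem applies. The infimum over $\theta$ is $-\infty$ unless $Q\in\mathcal Q$, and hence $\inf f=-\min_{\mathcal Q}J=-H$.

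By definition, $\max_P\langle P,E(\theta)\rangle=1$. Since $U_N\in\mathcal P$, this implies $E(\theta)\in[0,N]^N$. Also $\sum_nq_n\log E_n(\theta)=-f(\theta)$ for $Q\in\mathcal Q$. Passing to the limit gives (4).

Let $T$ be the support of $Q^\circ$. By (4) and Jensen's inequality,
$$0=\sum_{n\in T}q_n^\circ\log\frac{p_n^\circ E_n}{q_n^\circ}\le\log\sum_{n\in T}p_n^\circ E_n\le\log\langle P^\circ,E\rangle\le0.$$
Equality throughout shows that $p_n^\circ E_n=q_n^\circ$ for all $n$, and that $P^\circ$ maximizes $\langle P,E\rangle$.

Now let $n\notin T$. If $p_n^\circ>0$, then $E_n=0$. If $p_n^\circ=0$, exchanging coordinate $n$ of $P^\circ$ with a coordinate $i\in T$ gives another member of $\mathcal P$, so $E_n\le E_i$. The largest entry of $E$ is therefore attained in $T$, which proves (5). The remaining limit follows from the identity
$$\mu\langle\bar u,\theta\rangle-\min_n\langle a_n,\theta\rangle=f(\theta)+\log\max_nE_n(\theta).\qquad∎$$

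**Step 1: a change of clock.** Write $\nabla l_n(\theta_t)=-w_{t,n}a_n$, where $w_{t,n}=(1+e^{\langle a_n,\theta_t\rangle})^{-1}$. Set
$$r_t:=\sum_np_{t,n}w_{t,n},\quad\pi_{t,n}:=\frac{p_{t,n}w_{t,n}}{r_t},\quad g_t:=a(\pi_t),\quad h_t:=\gamma_tr_t,\quad\tau_t:=\sum_{k<t}h_k.$$
At margin $m$, the loss $l$ and the slope $w=1-e^{-l}$ satisfy $l/(1+l)\le w\le l\le e^{-m}\le le^l$. With $\bar l_t:=\max_nl_n(\theta_t)$, this gives
$$r_t\ge\frac{R(\theta_t)}{1+\bar l_t}\ge\frac{\bar l_t}{N(1+\bar l_t)}\ge\frac{\min\{1,\bar l_t\}}{2N},$$
and consequently
$$\frac{\max_nw_{t,n}}{2N}\le r_t\le R(\theta_t)\le e^{F(\theta_t)}\le e^{2\bar l_t}r_t.\tag{7}$$
We can therefore write
$$\theta_{t+1}=\theta_t+h_t(g_t+\varepsilon_t),\qquad\mathbb E[\varepsilon_t\mid\mathcal F_t]=0,\qquad\|g_t+\varepsilon_t\|\le D:=2NB.$$
Here $\|g_t\|\le1$ and $h_t\le\gamma_t$, and both $h_t$ and $\tau_{t+1}$ are $\mathcal F_t$-measurable.

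Since $\log w_{t,n}\le-\langle a_n,\theta_t\rangle$, we have $J(\pi_t)\le\operatorname{KL}(\pi_t\|P_t)\le-\langle g_t,\theta_t\rangle-\log r_t$. By (6), every $\xi\in V$ then satisfies $\langle g_t,\theta_t-\xi\rangle\le F(\xi)-\log r_t$. Equivalently,
$$\langle g_t-\mu\bar u,\theta_t-\xi\rangle\le f(\xi)-\tilde f_t,\qquad\tilde f_t:=\log r_t+\mu s_t.$$
Put $z_t:=\theta_t-\mu\tau_t\bar u$, and note that $\|z_t\|\le C_0(1+\tau_t)$ for a constant $C_0$. Apply the last inequality at $\xi+\mu\tau_t\bar u$ and expand the square. For all $\xi$ simultaneously,
$$\|z_{t+1}-\xi\|^2\le\|z_t-\xi\|^2+2h_t\big(f(\xi+\mu\tau_t\bar u)-\tilde f_t\big)+2h_t\langle\varepsilon_t,z_t-\xi\rangle+Ch_t^2.\tag{8}$$

**Step 2: the direction.** We have $\tau_t\to\infty$. Otherwise $\theta_t$ would be bounded, $r_t$ would be bounded below by (7), and $\sum_t\gamma_tr_t$ would diverge after all.

On every path,
$$\sum_k\frac{h_k^2}{(1+\tau_{k+1})^2}\le\sup_k\gamma_k\cdot\sum_k\Big(\frac1{1+\tau_k}-\frac1{1+\tau_{k+1}}\Big)\le\sup_k\gamma_k.$$
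The martingales with increments $h_k\varepsilon_k/(1+\tau_{k+1})$ and $h_k\langle\varepsilon_k,z_k\rangle/(1+\tau_{k+1})^2$ therefore converge. By Kronecker's lemma,
$$\sum_{k<t}h_k\varepsilon_k=o(\tau_t),\qquad\sum_{k<t}h_k\langle\varepsilon_k,z_k\rangle=o(\tau_t^2).\tag{9}$$
Since $\langle g_k,\bar u\rangle\ge\mu$, the first relation gives $s_t\to\infty$. Also $\min_n\langle a_n,\theta_t\rangle\le\langle a(Q^\circ),\theta_t\rangle=\mu s_t$. By (7), it follows that $-\tilde f_t\le\log(2N)+\log(1+e^{-\mu s_t})$, which is bounded above.

Sum (8) with $\xi=0$, using $f(\mu\tau_t\bar u)\le f(0)=0$. This yields $\|z_t\|^2\le O(\tau_t)+o(\tau_t^2)$. Hence
$$\theta_t/\tau_t\to\mu\bar u,\qquad\bar l_t+h_t=O(e^{-\mu^2\tau_t/2}).\tag{10}$$

**Step 3: convergence of $f(\theta_t)$.** Because the $h_k$ are bounded, comparison with an integral gives $\sum_kh_ke^{-c\tau_k}<\infty$ for every $c>0$. By (10),
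$$\sum_kh_k\bar l_k<\infty,\qquad\sum_kh_k^2(1+\tau_k)^2e^{\mu^2\tau_k/4}<\infty.\tag{11}$$
Thus the martingales $\sum h_k(1+\tau_k)\varepsilon_k$, $\sum h_k\langle\varepsilon_k,z_k\rangle$ and $\sum h_k\langle\varepsilon_k,v_k\rangle$ converge. Summation by parts in the first shows that $\sum h_k\varepsilon_k$ converges, and that
$$(1+\tau_k)\sup_{t>k}\Big\|\sum_{j=k}^{t-1}h_j\varepsilon_j\Big\|\to0.$$
By (7), $0\le f(\theta_j)-\tilde f_j\le2\bar l_j$. Now sum (8) from $k$ to $t-1$ and use the monotonicity of $f$ along $\bar u$. There is a random sequence $\delta_k\to0$ such that, for all $t>k$ and $\|\xi\|\le C_0(1+\tau_k)$,
$$\|z_t-\xi\|^2+2\sum_{j=k}^{t-1}h_j\big(f(\theta_j)-f(\xi+\mu\tau_k\bar u)\big)\le\|z_k-\xi\|^2+\delta_k.\tag{12}$$

Given $\eta>0$, fix $\xi$ with $f(\xi)\le-H+\eta$, and fix $k$ large enough for (12) to apply. Divide by $\tau_t$, use $f\ge-H$, and let first $t\to\infty$ and then $\eta\to0$. We obtain
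$$\|z_t\|^2=o(\tau_t),\qquad\liminf_tf(\theta_t)=-H.\tag{13}$$

To pass to a limit we compare with an earlier iterate, as in Shamir and Zhang (2013). Taking $\xi=z_k$ in (12) gives
$$2\sum_{j=k}^{t-1}h_j\big(f(\theta_j)-f(\theta_k)\big)\le\delta_k.\tag{14}$$
Suppose that $\limsup_tf(\theta_t)>-H+3\eta$ for some $\eta>0$. Then there are arbitrarily late $k<t$ such that
$$f(\theta_k)\le-H+\eta<f(\theta_j)\quad(k<j\le t),\qquad f(\theta_t)>-H+3\eta.$$
All terms in (14) are then nonnegative. Let $k'\in[k,t)$ be the last index at which $f\le-H+2\eta$. Since $|f(\theta_{j+1})-f(\theta_j)|\le2Dh_j$ and $h_{k'}\to0$, eventually $\sum_{k'<j<t}h_j\ge\eta/(4D)$. Each of these indices has $f(\theta_j)-f(\theta_k)\ge\eta$. So $\delta_k\ge\eta^2/(2D)$, a contradiction. Hence $f(\theta_t)\to-H$.

**Step 4: the rates.** By (10) and (13),
$$0\le\|\theta_t\|-s_t\le\frac{\|v_t\|^2}{2s_t}\le\frac{\|z_t\|^2}{2s_t}\to0.$$
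Lemma 8 now gives $\|\theta_t\|\operatorname{gap}(\theta_t)\to\kappa$. It also gives the limit of $l_n(\theta_t)/R(\theta_t)=(1+o(1))E_n(\theta_t)$.

It remains to return to the original clock. For $n\notin S$, (7) and (10) give $\pi_{t,n}=O(e^{-c\tau_t})$. Therefore
$$s_t-\mu\tau_t=s_0+\sum_{k<t}h_k\big(\langle g_k,\bar u\rangle-\mu\big)+\sum_{k<t}h_k\langle\varepsilon_k,\bar u\rangle$$
converges. Since $\tilde f_t\to-H$, the quantity $r_te^{\mu^2\tau_t}$ tends to a random $A\in(0,\infty)$. As $h_t\to0$,
$$e^{\mu^2\tau_{t+1}}-e^{\mu^2\tau_t}\sim\mu^2A\gamma_t.$$
Summing gives $e^{\mu^2\tau_t}\sim\mu^2A\Gamma_t$, and so $R(\theta_t)\sim r_t\sim1/(\mu^2\Gamma_t)$. Finally, $\mu s_t=\tilde f_t-\log r_t=\log(\mu^2\Gamma_t)-H+o(1)$. ∎

### A.3 Proof of Theorem 3

If $\rho\ge\rho^*$, then $H=0$ and $Q^\circ=P^\circ$, so $\kappa=0$.

For balanced data, average a minimizing pair over the permutations of $S_0$. The first component becomes the uniform distribution on $S_0$, which lies in $\mathcal Q$. By joint convexity of KL, the averaged pair is again minimizing. Its likelihood ratio is constant on $S_0$, so $\kappa=0$.

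Conversely, suppose that $\rho<\rho^*$ and $\kappa=0$. Then $H>0$. Take $E$ as in Lemma 8. By (5), $\max_nE_n=e^H$, so (4) forces $E_n=e^H>1$ for all $n\in S_0$.

The maximizer of $\langle P,E\rangle$ over $\mathcal P_\rho$ is unique. Indeed, the midpoint of two distinct maximizers would have value 1 and divergence below $\rho$. A small move toward $e_n$, with $n\in S_0$, would then stay feasible and increase the value. By uniqueness, $P^\circ$ is invariant under permutations of $S_0$. Thus $q_n^\circ=p_n^\circ E_n$ is constant on $S_0$, and the data are balanced. ∎

### A.4 Proof of Theorem 4

Fix $Q^*\in\mathcal Q$ with divergence $\rho^*$. Then $Q^*\in\mathcal P_\rho$ and $H=\kappa=0$. For $v\perp\bar u$, put $\psi(v):=\max_{n\in S}\langle-a_n,v\rangle$. This is nonnegative because $\sum_nq_n^*\langle a_n,v\rangle=0$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Therefore
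$$c\operatorname{dist}(v,K)\le\psi(v)\le\operatorname{dist}(v,K).\tag{15}$$
Since $v_t=o(s_t)$, the smallest margin is eventually attained in $S$. From then on $\psi(v_t)=\mu s_t-\min_n\langle a_n,\theta_t\rangle$, which tends to zero by Lemma 8.

Let $\xi_t$ be the projection of $v_t$ onto $K$, so that $\|\xi_t\|\le\|v_t\|$. Define
$$X_t:=\|v_t-\xi_t\|,\qquad\zeta_t:=\langle\varepsilon_t,v_t-\xi_t\rangle/X_t,\qquad Y_t:=\big(R(\theta_t)-\ell(\mu s_t)\big)/r_t,$$
with $\zeta_t=0$ when $X_t=0$. The $\zeta_t$ are bounded martingale differences.

Let $\xi$ be either $\xi_t$ or a fixed point of $K$. For large $t$, all margins of $s_t\bar u+\xi$ are at least $\mu s_t$, so $R(s_t\bar u+\xi)\le\ell(\mu s_t)$. Since $-r_tg_t$ is a subgradient of $R$ at $\theta_t$, we get $\langle g_t,v_t-\xi\rangle\le-Y_t$. Thus
$$\|v_{t+1}-\xi\|^2\le\|v_t-\xi\|^2-2h_tY_t+2h_t\langle\varepsilon_t,v_t-\xi\rangle+D^2h_t^2.\tag{16}$$

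To bound $Y_t$ from below, abbreviate $m:=\mu s_t$, $w:=|\ell'(m)|$ and $b_n:=-\langle a_n,v_t\rangle$. Choose $j\in S$ with $b_j=\psi(v_t)$. Since $\tilde f_t\to0$, we have $w/r_t\to1$. For $n\in S$, convexity gives $l_n(\theta_t)=\ell(m-b_n)\ge\ell(m)+wb_n$. Hence
$$Y_t\ge\frac w{r_t}\sum_np_nb_n\qquad\text{for every }P\in\mathcal P_\rho\text{ supported in }S.\tag{17}$$

**Part (i).** There are two cases.

- If $q_j^*=0$, choose $i$ with $q_i^*>0$ and $b_i\le0$, and exchange coordinates $i$ and $j$ of $Q^*$. Then (17) gives $Y_t\ge(w/r_t)q_i^*b_j$.
- If $q_j^*>0$, note that $\ell''\ge w/2$ on $[0,m]$. Once $b_j\le m$, this gives $l_j(\theta_t)\ge\ell(m)+wb_j+wb_j^2/4$. Averaging the losses under $Q^*$ gives $Y_t\ge(w/r_t)q_j^*b_j^2/4$.

In both cases, (15) and $\psi(v_t)\to0$ imply that $Y_t\ge cX_t^2$ for large $t$. Put $b:=\min\{2c,\mu^2/8\}$. Then (16) with $\xi=\xi_t$ gives
$$e^{b\tau_{t+1}}X_{t+1}^2\le e^{b\tau_t}X_t^2+e^{b\tau_{t+1}}\big(2h_tX_t\zeta_t+D^2h_t^2\big).$$
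The last terms form a convergent series, by (11) and martingale convergence. Thus $X_t=O(e^{-b\tau_t/2})=O(\Gamma_t^{-\beta})$ with $\beta=b/(2\mu^2)$.

For fixed $\xi\in K$, the last two terms of (16) also form a convergent series. By Step 3 above, this holds for all $\xi$ on one event of probability one. So $\|v_t-\xi\|$ converges for every $\xi\in K$. The sequence $v_t$ is therefore bounded, and it has a limit point $v_\infty$, which lies in $K$. Taking $\xi=v_\infty$ shows that $v_t\to v_\infty$. The formula for the gap follows from Theorem 2, from $\psi(v_t)\le X_t$, and from
$$\operatorname{gap}(\theta_t)=\frac{\mu\|v_t\|^2}{\|\theta_t\|(\|\theta_t\|+s_t)}+\frac{\psi(v_t)}{\|\theta_t\|}.$$

**Part (ii).** We use a drift argument of the kind developed by Hajek (1982) and applied to sharp minima by Law et al. (2022).

Since $\rho>\rho^*$, there is $\eta>0$ with $(1-\eta)Q^*+\eta e_n\in\mathcal P_\rho$ for every $n$. Take $n=j$ in (17) and use (15). For a new constant $c$, we get $Y_t\ge3cX_t$ for large $t$. Then (16) gives
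$$X_{t+1}^2\le X_t^2+2h_tX_t(\zeta_t-3c)+D^2h_t^2.$$
By concavity of the square root, $X_{t+1}\le X_t+h_t(\zeta_t-2c)$ whenever $X_t\ge D^2h_t/(2c)$.

Let $\lambda_t:=\gamma_t/(\mu^2\Gamma_t)$. This sequence is decreasing, with $\lambda_t\le C\lambda_{2t}$ and $\sum_t\lambda_t=\infty$. Step 4 above shows that $h_t\sim\lambda_t$. Put $\tilde\zeta_t:=\min\{h_t/\lambda_t,2\}\zeta_t$, and call a time $t$ *low* if $X_t\le D^2\lambda_t/c$. For large $t$, we always have $X_{t+1}\le X_t+2D\lambda_t$, and
$$X_{t+1}\le X_t+\lambda_t(\tilde\zeta_t-c)\qquad\text{if }t\text{ is not low}.$$

The $\tilde\zeta_t$ are bounded martingale differences. By Hoeffding's lemma, for some $b'>0$ the process $\exp\big(b'\sum_{k<i\le t}(\tilde\zeta_i-c/2)\big)$ is a supermartingale in $t\ge k$. It ever exceeds $k^2$ with probability at most $k^{-2}$. By the Borel–Cantelli lemma, for all large $k$,
$$\sup_{t\ge k}\sum_{k<i\le t}(\tilde\zeta_i-c/2)\le C\log k.$$
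Summation by parts bounds the same sums, weighted by $\lambda_i$, by $C\lambda_k\log k$. Hence, if $k$ is large and no time strictly between $k$ and $t$ is low,
$$0\le X_t\le X_k+C\lambda_k\log k-\frac c2\sum_{k<i<t}\lambda_i.\tag{18}$$

Since $\sum_i\lambda_i=\infty$, there are infinitely many low times. Given a large $t$, let $k$ be the last low time before it. Then (18) bounds both $X_t$ and $\sum_{k<i<t}\lambda_i$ by $C\lambda_k\log k$. The second bound forces $t\le2k$, because $\sum_{k<i\le2k}\lambda_i\ge k\lambda_k/C$. Therefore $X_t=O(\lambda_t\log t)$.

**Part (iii).** By convexity, some $Q\in\mathcal Q$ has support $S_0$. For $v\in K$, the nonnegative numbers $q_n\langle a_n,v\rangle$ sum to zero. Thus $v$ is orthogonal to every support vector, and $v=0$. For large $t$ it follows that
$$\big\|\theta_t/\|\theta_t\|-\bar u\big\|\le2X_t/\|\theta_t\|.$$
Case (i) is now immediate. In case (ii) with $\alpha<1$, we have $\lambda_t=O(1/t)$, and $\|\theta_t\|$ has order $\log t$. With $\alpha=1$, we have $\lambda_t\log t=O(1/t)$. Either way, the right side is $O(1/t)$. ∎

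### A.5 Proof of Proposition 5

By linear independence, $\mathcal Q=\{Q^*\}$, and the vectors of $V$ with equal margins form a line. This line contains $\bar u$.

Since $Q^*$ has full support and divergence below $\rho$, the set $\mathcal P_\rho$ contains an open neighborhood of $Q^*$ in the hyperplane $\sum_np_n=1$. A nonconstant loss vector has no maximizer in that neighborhood. Hence $\|P_t-Q^*\|$ is bounded below over the times at which $v_t\ne0$. Assume that there are infinitely many such times.

Because $v_t\to0$, we have $w_{t,n}/r_t\to1$ for every $n$, and so $\pi_t-P_t\to0$. If $P_t$ converged to some $P$, then (9) would give $\theta_t/\tau_t\to a(P)$. By (10) we would have $P=Q^*$, a contradiction.

The vector $(v_{t+1}-v_t)/h_t$ has norm at most $D$ and conditional mean $a(\pi_t)-a(Q^*)$. By linear independence, this mean has norm at least some $c>0$ at all late times with $v_t\ne0$. At those times, $\|v_{t+1}-v_t\|\ge ch_t/2$ with conditional probability at least $c/(2D)$. By the conditional Borel–Cantelli lemma, this happens infinitely often. Since $h_t\sim\lambda_t\ge\lambda_{t+1}$, we conclude that $\limsup_t\|v_t\|/\lambda_t>0$. ∎

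### A.6 Proof of Theorem 6

The multi-level rate is Theorem 4(iii). For fixed batches, apply Theorem 2 to $\bar{\mathcal P}_M$, and call the resulting constant $\kappa_M$. If $\kappa_M=0$, then $q_n^*/p_n^\circ$ is constant on $[N]$, so $Q^*=P^\circ\in\bar{\mathcal P}_M$. This contradicts Proposition 1.

For the example, choose $q_1^*$ in the stated range, and put $q_n^*=(1-q_1^*)/(N-1)$ for $n\ge2$. Take orthogonal vectors $a_n$ with $\|a_n\|^2$ proportional to $1/q_n^*$. Then $\langle a_n,a(Q^*)\rangle$ does not depend on $n$, so $Q^*$ is the dual solution. Its $\chi^2$ divergence is $(Nq_1^*-1)^2/(N-1)<\rho$.

By symmetrization, $P^\circ$ may be taken constant on $n\ge2$. Since $p_1^\circ\le M/N<q_1^*$, formula (3) gives
$$\kappa_M=(1-q_1^*)\log\frac{q_1^*(1-p_1^\circ)}{p_1^\circ(1-q_1^*)}\ge(1-q_1^*)\log\frac{Nq_1^*}M.\qquad∎$$

### A.7 Proof of Proposition 7

(i) The matrix $\Sigma:=(\langle a_m,a_n\rangle)$ has the same spectrum as the Gram matrix. For $Q\in\mathcal Q$, every entry of $\Sigma Q$ is at least $\mu^2=Q^\top\Sigma Q$. The Kantorovich inequality therefore gives
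$$N\mu^4\|Q\|^2\le\|\Sigma Q\|^2\|Q\|^2\le\frac{(\sigma+1)^2}{4\sigma}(Q^\top\Sigma Q)^2=\frac{(\sigma+1)^2}{4\sigma}\mu^4.$$
The $\chi^2$ divergence of $Q$ equals $N\|Q\|^2-1$, which proves the bound. The KL case follows from $s\log s-s+1\le(s-1)^2$.

(ii) The added samples leave $\mu$, $\bar u$ and the dual solution $Q$ unchanged. In particular, $\kappa(0)=\sum_{n\in S_0}q_n\log(\max_iq_i/q_n)$ is unchanged.

The distribution $P^\circ$ maximizes $\sum_{S_0}q_n\log p_n$ over $\mathcal P_\rho$, and by symmetrization it may be taken constant off $S_0$. In the variables $\xi_n:=\sqrt Np_n$, for $n\in S_0$, the divergence constraint reads
$$\sum_{S_0}(\xi_n-N^{-1/2})^2+\frac1{N-|S_0|}\Big(\sum_{S_0}(\xi_n-N^{-1/2})\Big)^2\le\rho.$$
The feasible sets are uniformly bounded, and all their limit points satisfy $\|\xi\|^2\le\rho$. Every positive $\xi$ with $\|\xi\|^2<\rho$ is eventually feasible. The maximizers therefore converge to the unique maximizer of $\sum q_n\log\xi_n$ on this ball, which is $\xi_n=\sqrt{\rho q_n}$.

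In the limit, $q_n/p_n^\circ$ is thus proportional to $\sqrt{q_n}$. Formula (3) is unaffected by a common factor in these ratios, so $\kappa(\rho)\to\kappa(0)/2$. ∎
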